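# Optimal Identity Testing of Probabilistic Deterministic Finite State Automata in terms of Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding whether random strings come from a given probabilistic deterministic finite automaton (PDFA), or from one that has the same graph and lies at variation distance at least $\epsilon$. Palmer and Goldberg showed that PDFAs with distinguishable states can be learned from a number of strings that does not depend on their length. We show that testing has the same property and is quadratically cheaper in the size of the automaton. For every PDFA with $M$ transitions, $O(\sqrt M/\epsilon^2)$ strings suffice, which is optimal in the worst case. The test is efficient, and assumes nothing about string length, distinguishability or transition probabilities. The same method tests any $n$-state Markov chain from one trajectory of length $\tilde O(n/\epsilon)$, in the spectral distance of Daskalakis, Dikkala and Gravin. For symmetric chains it needs length $O(n/\epsilon)$, which proves their conjecture.

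*Key words:* Probabilistic automata, distribution testing, Markov chains

## 1 Introduction

A probabilistic deterministic finite automaton (PDFA) generates a string by taking a random walk on a labelled graph, in such a way that the string reveals the path taken. Many familiar models arise by fixing the graph. Examples include

- arbitrary distributions on a finite set,
- product distributions, and
- Markov chains of any fixed order, whether or not they are homogeneous in time.

PAC-learning algorithms for PDFAs with distinguishable states were given by Ron et al. [14] and by Clark and Thollard [5]. Palmer and Goldberg [12] showed that if error is measured by variation distance, the sample size need not depend on the length of the strings. Long strings magnify errors in the transition probabilities, but they also supply the data needed to correct them. Learning nevertheless requires $\Omega(M/\epsilon^2)$ strings for an automaton with $M$ transitions, even when its graph is known.

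Often one already has a model and only wants to check it against data. This is *identity testing*. For a distribution on $M$ points it takes $\Theta(\sqrt M/\epsilon^2)$ observations [13,16,1], and a square-root bound also holds for product distributions [3,7].

Less is known when symbols depend on each other. Canonne et al. [3] obtain a square-root bound for Bayesian networks with a known graph, under a balance condition that rules out small probabilities. Daskalakis and Pan [7] need no such condition, but their bound is at least linear in the number of variables. Both results concern strings of fixed length. We know of no earlier bound for general PDFAs that is sublinear in $M$.

In this paper we show that $O(\sqrt M/\epsilon^2)$ strings suffice for every PDFA (Theorem 18). The graph may have cycles, the probabilities may be arbitrarily small, and the strings may be arbitrarily long. Thus no pattern of dependence expressible by a PDFA makes testing harder than it is for an unstructured distribution on $M$ points.

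A related line of work tests an $n$-state Markov chain from a single trajectory. Daskalakis, Dikkala and Gravin [6] use a spectral distance based on work of Kazakos [9]. For symmetric chains they give an upper bound involving the hitting time, prove a lower bound of $\Omega(n/\epsilon)$, and conjecture that the lower bound is tight. Cherapanamjeri and Bartlett [4] remove the hitting time and obtain $\tilde O(n/\epsilon^4)$. Bounds for reversible chains [8], and for ergodic chains under another distance [18], depend on the smallest stationary probability. (See [19] for the estimation problem.) We prove the conjecture, and show that $\tilde O(n/\epsilon)$ steps suffice for all chains (Theorem 17).

Our test mixes the given probabilities with a small multiple of the frequencies seen in half of the data. It rejects if the mixture predicts the other half much better than the given model does. Such mixtures are familiar as cache language models [11], and likelihood ratios on split samples are the basis of universal inference [17]. The main difficulty is that the mixing weights must be chosen from the given automaton, while the source of the data may visit the states at quite different rates. Theorem 10 shows that this cannot conceal a difference between the two.

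## 2 Terms and Definitions

**Definition 1** *The graph of a PDFA consists of a set $Q$ of $n$ states, an alphabet $\Sigma$, an initial state $q_0\in Q$, a final state $q_f\notin Q$, and a partial function $\tau:Q\times\Sigma\to Q\cup\{q_f\}$. A transition is a pair $(q,\sigma)$ on which $\tau$ is defined. A PDFA assigns to each state a probability distribution over its transitions, such that $q_f$ is reached with positive probability from every state.*

Throughout, $A$ is a known PDFA with probabilities $p(q,\sigma)$, and $B$ is an unknown PDFA on the same graph with probabilities $r(q,\sigma)$. Their distributions over strings are $D_A$ and $D_B$. For a prefix $u$, we write $p(u)$ and $r(u)$ for the products of the probabilities along its path. String lengths have exponential tails, so the sums over prefixes below converge absolutely.

Let $n_q(s)$ be the number of visits of string $s$ to $q$. Let $N_q$ and $R_q$ be its expectations under $D_A$ and $D_B$. Then $N_q$ is the sum of $p(u)$ over prefixes $u$ leading to $q$, and these numbers are the unique solution of

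$$N_y=\mathbf 1[y=q_0]+\sum_{\tau(q,\sigma)=y}N_q\,p(q,\sigma).\tag{1}$$

The variation distance is $L_1(D,D')=\sum_s|D(s)-D'(s)|$. The squared Hellinger distance is

$$h(D,D')=1-\sum_s\sqrt{D(s)D'(s)}=\tfrac12\sum_s\big(\sqrt{D(s)}-\sqrt{D'(s)}\big)^2 .$$

By the Cauchy–Schwarz inequality, $h\ge L_1^2/8$.

**Definition 2** *An identity test is given $A$, $\epsilon$ and independent strings from $D_B$. With probability at least $0.9$, it must accept if $D_B=D_A$, and reject if $L_1(D_A,D_B)\ge\epsilon$.*

We measure the difference at a single state by a truncated form of the $\chi^2$ divergence.

**Definition 3** *Let $p,r$ be distributions on a finite set, from which symbols with $p_\sigma=r_\sigma=0$ are discarded. For a cap $c\ge3$, put $\bar p_\sigma=\max(p_\sigma,r_\sigma/c)$ and $f_\sigma=r_\sigma/\bar p_\sigma$. The gain is $g=\sum_\sigma r_\sigma(f_\sigma-1)$.*

Subtracting $\sum_\sigma(r_\sigma-p_\sigma)=0$ gives $g=\sum_\sigma g_\sigma$, where

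$$g_\sigma=\begin{cases}(r_\sigma-p_\sigma)^2/p_\sigma&\text{if }r_\sigma\le cp_\sigma,\\ (c-2)r_\sigma+p_\sigma&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 4** *We have $2h(p,r)\le g\le c-1$ and $\sum_\sigma r_\sigma(f_\sigma-1)^2\le2cg$.*

**Proof:** In both cases of (2), $g_\sigma\ge(\sqrt{r_\sigma}-\sqrt{p_\sigma})^2$. The upper bound on $g$ follows from $f_\sigma\le c$. Finally, $r_\sigma(f_\sigma-1)^2$ equals $f_\sigma g_\sigma$ in the first case of (2). In the second it equals $(c-1)^2r_\sigma\le2c(c-2)r_\sigma$. □

We make repeated use of the following consequence of Markov's inequality for supermartingales. Suppose that a process stops with probability 1, and at step $t$ produces $Z_t\ge0$ with $E[Z_t\mid\text{past}]\le e^{-a_t}$, where $a_t$ is determined by the past. Then with probability at least $0.99$,

$$\sum_t\ln Z_t\le-\sum_ta_t+\ln100.\tag{3}$$

Also, since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-\frac12$, a random variable $y\ge-\frac12$ satisfies

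$$E[(1+y)^{-1}]\le\exp(-E[y]+2E[y^2]).\tag{4}$$

## 3 Constructing the Test

We first delete the transitions that have probability zero in $A$, and then the unreachable states. Let $d_q$ be the number of remaining transitions out of $q$, and let $M=\sum_qd_q$. We now have $N_q>0$ for all $q$, and $n\le M\le n|\Sigma|$. The test is shown in Figure 1. No attempt has been made to optimise constants.

> **Algorithm 1**
>
> Let $m=\lceil10^9\sqrt M/\epsilon^2\rceil$, $\lambda=40\sqrt M$, $\eta=1/(60\lambda)$ and $w_q=1/(mN_q)$.
>
> Draw two independent samples $S$ and $S'$, of $m$ strings each.
>
> (T1) Reject if some string has probability zero under $A$.
>
> Let $X_{q,\sigma}$ and $Y_{q,\sigma}$ count the uses of $(q,\sigma)$ in $S$ and $S'$ respectively. Let $X_q$ and $Y_q$ be their sums over $\sigma$.
>
> (T2) Reject if some $q$ with $X_q,Y_q\ge1$ has $w_q\max(X_q,Y_q)>\lambda$.
>
> (T3) Reject if $\sum_qd_qw_q^2X_qY_q>100M$.
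>
> (T4) Reject if $W\ge100$, where
> $$W=\prod_{q,\sigma}\left(1+\eta w_q\Big(\frac{Y_{q,\sigma}}{p(q,\sigma)}-Y_q\Big)\right)^{X_{q,\sigma}}.$$
>
> Otherwise accept.

Fig. 1. Testing from independent strings

The quantity $W$ is the likelihood ratio of $S$ for a modified automaton against $A$. At state $q$, the modified automaton gives weight $\eta w_qY_q$ to the frequencies observed in $S'$, and the remaining weight to $p$.

**Proposition 5** *For any $B$, with probability at least $0.99$, every state with $X_q,Y_q\ge1$ satisfies $\max(X_q,Y_q)\le\lambda mR_q$.*

**Proof:** Consider a state $q$ that $B$ visits with probability $\pi_q>0$. Let $G_q$ be the expected number of visits to $q$ when $B$ is started there, so that $R_q=\pi_qG_q$. Counting pairs of visits by their earlier member gives

$$E[n_q(s)^2]\le2R_qG_q.\tag{5}$$

Hence $E[Y_q^2]/(mR_q)^2\le1+2/(m\pi_q)$. Since $\Pr(X_q\ge1)\le\min(1,m\pi_q)$ and the samples are independent,

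$$\Pr(X_q\ge1\text{ and }Y_q>\lambda mR_q)\le3/\lambda^2.$$

Summing over $q$ and over both orders of the samples gives $6n/\lambda^2<0.01$. □

**Proposition 6** *If $D_B=D_A$, then Algorithm 1 accepts with probability at least $0.97$.*

**Proof:** Step (T1) never rejects, and Proposition 5 deals with (T2). The sum in (T3) has expectation $M$, so (T3) rejects with probability at most $0.01$.

For (T4), fix $S'$ and replace the factors of $W$ by 1 at states with $w_qY_q>\lambda$. This does not change $W$ when (T2) is passed. All mixing weights are now at most $1/60$, so the product is a likelihood ratio and has expectation at most 1. It reaches 100 with probability at most $0.01$. □

## 4 Analysis of the Test

Until Theorem 13 we assume that $B$ uses only transitions that have positive probability in $A$.

There are two obstacles to showing that the test rejects a distant $B$. A state with $R_q\ll N_q$ receives little weight, although it may be where the automata differ. In addition, an expectation may be dominated by long strings that are too rare to appear in the sample. The following definition allows for both effects.

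**Definition 7** *Let $v_q=R_q/N_q$. If $R_q>0$, let $g_q$ be the gain of $p(q,\cdot)$ and $r(q,\cdot)$ with cap $c_q=3\max(1,1/v_q)$, and put*

$$\theta_q=\tfrac13\min(1,v_q)\,g_q .$$

*If $R_q=0$, put $\theta_q=0$. In a run of $B$, mark each visit to a state $q$ independently with probability $\theta_q$. Let $\kappa_q$ be the probability that a run started at $q$ contains a mark, and let $\kappa=\kappa_{q_0}$.*

Proposition 4 gives $\theta_q\le1$. Sums that involve $c_q$, $g_q$ or $1/R_q$ are taken over states with $R_q>0$. We first show that $\kappa$ controls the distance between the automata, and then that $O(\sqrt M/\kappa)$ strings cause rejection.

Let $\theta'_q\le\theta_q$ be the probability that a run started at $q$ is marked at its first visit and nowhere else. Put

$$T(s)=\sum_qn_q(s)\theta'_q,\qquad Q_1=\{q:\kappa_q\ge\tfrac12\}.$$

Weighting by the last mark is the last-exit device of potential theory; compare [2].

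**Proposition 8** *Under $D_B$, we have $E[T]=\kappa$ and $E[T^2]\le2\kappa$, and $Q_1$ is visited with probability at most $2\kappa$. Moreover $G_q\theta'_q\le1$ for all $q$, and $\sum_{q\notin Q_1}R_q\theta_q\le2\kappa$.*

**Proof:** A run with a mark has exactly one last mark. So the expectation of $T$ for a run started at $q$ is $\kappa_q\le1$. This gives $E[T]=\kappa$ and $G_q\theta'_q\le1$. Counting pairs of visits by their earlier member gives $E[T^2]\le2\sum_qR_q\theta'_q\kappa_q\le2\kappa$.

A run that reaches $Q_1$ goes on to be marked with probability at least $\frac12$, which bounds the probability of visiting $Q_1$. Outside $Q_1$ we have $\theta'_q\ge\theta_q(1-\kappa_q)\ge\theta_q/2$. The last claim follows, since $\sum_qR_q\theta'_q=\kappa$. □

Let $R'_q\le R_q$ be the expected number of visits of $B$ to $q$, up to and including its first visit to $Q_1$. Put

$$v'_q=R'_q/N_q,\qquad Q_2=\{q:v'_q\le\tfrac13\}.$$

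Every state that the test seriously underweights lies in $Q_2$. The next result shows that $A$ itself seldom reaches these states. It combines a maximal inequality forwards in time with a decomposition backwards in time, in the spirit of Rota's maximal theorem [15].

**Proposition 9** *A string from $D_A$ visits $Q_1\cup Q_2$ with probability at most $454\kappa$.*

**Proof:** Let $\psi(x)=x/(1+x)$. Define $\rho(q,\sigma)=r(q,\sigma)/p(q,\sigma)$ for $q\notin Q_1$, and $\rho(q,\sigma)=0$ for $q\in Q_1$. Put

$$\Delta(q,\sigma)=\psi(v'_q\rho(q,\sigma))-\psi(v'_q),$$

and let $\Delta(u)$ be the sum of these increments along a prefix $u$.

We begin by showing that $\Delta(u)$ is negative on average over prefixes leading to a state of $Q_2$. The analogue of (1) for $R'$ is

$$N_yv'_y=\mathbf 1[y=q_0]+\sum_{\tau(q,\sigma)=y}N_q\,p(q,\sigma)\,v'_q\rho(q,\sigma).$$

By (1), this expresses $v'_y$ as a convex combination of 1 and the numbers $v'_q\rho(q,\sigma)$. Apply Jensen's inequality to the concave function $\psi$, and subtract half of (1). Writing $\xi_y=N_y(\psi(v'_y)-\frac12)$, we obtain

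$$\xi_y\ge\sum_{\tau(q,\sigma)=y}p(q,\sigma)\big(\xi_q+N_q\Delta(q,\sigma)\big).$$

The numbers $\zeta_y=\sum_{u\text{ leading to }y}p(u)\Delta(u)$ satisfy the same relations with equality. The transition matrix of $A$ on $Q$ is non-negative and its powers tend to zero, so iteration gives $\xi\ge\zeta$. For $y\in Q_2$ we have $\psi(v'_y)\le\frac14$, and therefore $-\zeta_y\ge N_y/4$.

If a string visits $Q_2$, let $u^*$ be its prefix leading to the *last* such visit. For $y\in Q_2$, let $a_y$ be the probability that $A$, started at $y$, makes no further visit to $Q_2$. Then $\Pr(u^*=u)=p(u)a_y$ for each $u$ leading to $y$. Consequently

$$E\big[-\Delta(u^*);\ Q_2\text{ is visited}\big]=-\sum_{y\in Q_2}a_y\zeta_y\ge\tfrac14\sum_{y\in Q_2}a_yN_y=\tfrac14\Pr(Q_2\text{ is visited}).\tag{6}$$

Next we bound $-\Delta(u)$ over all prefixes of a random string. For $q\notin Q_1$, omitting arguments,

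$$\Delta=\frac{v'(\rho-1)}{(1+v')(1+v'\rho)}=\frac{v'(\rho-1)}{(1+v')^2}-t,\qquad\text{where } t=\frac{v'^2(\rho-1)^2}{(1+v')^2(1+v'\rho)} .$$

Note that $\Delta^2\le t$. Let $\bar t_q=\sum_\sigma p(q,\sigma)t(q,\sigma)$. Since $\rho$ has mean 1 under $p(q,\cdot)$, the increment $\Delta$ has mean $-\bar t_q$ and variance at most $\bar t_q$.

If $R_q=0$ then $\bar t_q=0$. Otherwise $v'\le v$ gives

$$t\le\min(1,v)\,\frac{v(\rho-1)^2}{1+v\rho}.$$

The quantity $p(\rho-1)^2/(1+v\rho)$ is at most the corresponding term of (2). This is immediate when $\rho\le c_q$, and when $\rho>c_q$ the quantity is at most $r/v\le(c_q-2)r$. Hence $\bar t_q\le3v_q\theta_q$, and Proposition 8 gives

$$\sum_{q\notin Q_1}N_q\bar t_q\le6\kappa,\qquad\sum_{q\in Q_1}N_qv'_q=\sum_{q\in Q_1}R'_q\le2\kappa.\tag{7}$$

Under $D_A$, the partial sums of $\Delta(q,\sigma)+\bar t_q$, taken over steps from states outside $Q_1$, form a martingale. Let $Z$ be its largest absolute value. Doob's inequality and (7) give $E[Z^2]\le24\kappa$.

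At states of $Q_1$ we have $-\Delta(q,\sigma)\le v'_q$. Also $Z\le\frac18+2Z^2$. So every prefix $u$ of $s$ satisfies $-\Delta(u)\le\frac18+\Phi(s)$, where

$$\Phi(s)=2Z^2+\sum_{q\notin Q_1}n_q(s)\bar t_q+\sum_{q\in Q_1}n_q(s)v'_q .$$

Here $\Phi\ge0$ and $E[\Phi]\le56\kappa$. Comparing with (6), $Q_2$ is visited with probability at most $8\cdot56\kappa=448\kappa$.

Finally, $N_q\le3R'_q$ outside $Q_2$. By (7), $A$ makes at most $6\kappa$ expected visits to $Q_1\setminus Q_2$. □

**Theorem 10** $h(D_A,D_B)\le600\kappa$.

**Proof:** Stop both automata when they first reach $Q^*=Q_1\cup Q_2$, and let $D_A^*,D_B^*$ be the distributions of the resulting strings. Write $h_q=h(p(q,\cdot),r(q,\cdot))$.

Consider the walk with transition weights $\sqrt{p(q,\sigma)r(q,\sigma)}$, which loses a fraction $h_q$ of its mass at each visit to $q$. By the Cauchy–Schwarz inequality, the total mass of its visits to $q$ is at most $\sqrt{N_qR_q}$. The mass that it loses before reaching $Q^*\cup\{q_f\}$ is exactly $h(D_A^*,D_B^*)$.

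Outside $Q^*$ we have $v_q>\frac13$, so $N_q\le3R_q$ and $\theta_q\ge g_q/9\ge2h_q/9$. Therefore

$$h(D_A^*,D_B^*)\le\sum_{q\notin Q^*}\sqrt{N_qR_q}\,h_q\le\frac{9\sqrt3}2\sum_{q\notin Q_1}R_q\theta_q\le16\kappa .$$

Let $\alpha$ and $\beta$ be the probabilities that $A$ and $B$ visit $Q^*$. Then $\alpha\le454\kappa$, and $(\sqrt\alpha-\sqrt\beta)^2\le2h(D_A^*,D_B^*)\le32\kappa$. It follows that $\sqrt{\alpha\beta}\le575\kappa$.

Strings stopped at $Q^*$ contribute at most $\sqrt{\alpha\beta}$ to $\sum_s\sqrt{D_A^*(s)D_B^*(s)}$. The other strings have the same probabilities with and without stopping. So $h(D_A,D_B)\le16\kappa+575\kappa$. □

We now turn to the sample. The evidence that it contains is measured by

$$\Gamma=\sum_qw_qX_qY_qg_q .$$

**Proposition 11** *If $m\kappa\ge10^5\sqrt M$, then $\Gamma\ge\frac34m\kappa$ with probability at least $0.99$.*

**Proof:** For independent $s,s'\sim D_B$, define

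$$\phi(s,s')=\mathbf 1[T(s)\le4]\sum_q\frac{n_q(s)n_q(s')\theta'_q}{R_q}.$$

Let $\bar\phi$ be the average of $\phi$ over $S\times S'$. Since $g_q/N_q\ge3\theta'_q/R_q$, we have $\Gamma\ge3m\bar\phi$.

Now $E[\phi\mid s]=T(s)\mathbf 1[T(s)\le4]$ and $E[\phi\mid s']\le T(s')$. By Proposition 8, both have second moment at most $2\kappa$, and

$$E[\phi]\ge E[T]-E[T^2]/4\ge\kappa/2.$$

The Cauchy–Schwarz inequality gives $\phi^2\le4\sum_qn_q(s)\theta'_q\,n_q(s')^2/R_q^2$. By (5), $E[\phi^2]\le8\sum_qG_q\theta'_q\le8n$.

Terms of $\bar\phi$ that share neither string are independent, so its variance is at most $4\kappa/m+8n/m^2$. Chebyshev's inequality gives

$$\Pr(\bar\phi<\kappa/4)\le\frac{64}{m\kappa}+\frac{128n}{(m\kappa)^2}<0.01 .$$

□

**Proposition 12** *With probability at least $0.95$, either (T2) or (T3) rejects, or*

$$\ln W\ge\tfrac12\eta\Gamma-2\ln100-1 .$$

**Proof:** Let $\mathcal E$ be the event that (T2) and (T3) are passed, the conclusion of Proposition 5 holds, and $\sum_qd_qX_qY_q/(mR_q)^2\le100M$. Each of the last two conditions fails with probability at most $0.01$. Since $w_qc_q=3/(m\min(N_q,R_q))$, on $\mathcal E$ we have

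$$w_qc_q\max(X_q,Y_q)\le3\lambda\quad\text{whenever }X_q,Y_q\ge1,\tag{8}$$

$$\sum_qd_qc_q^2w_q^2X_qY_q\le1800M.\tag{9}$$

We prove three estimates. For each, the probability that $\mathcal E$ holds and the estimate fails is at most $0.01$. Using the notation of Definition 3 at state $q$, put

$$L_q=\sum_\sigma Y_{q,\sigma}(f_\sigma-1),\qquad F_q=\sum_\sigma r_\sigma(Y_{q,\sigma}-Y_qr_\sigma)^2/\bar p_\sigma^2 .$$

First fix $S'$ and generate $S$ one transition at a time. The factor of $W$ for $(q,\sigma)$ is at least $1+y_\sigma$, where $y_\sigma=\eta w_q(Y_{q,\sigma}/\bar p_\sigma-Y_q)$. For $\sigma\sim r(q,\cdot)$, Proposition 4 gives

$$E[y]=\eta w_qL_q,\qquad E[y^2]\le\eta^2w_q^2(4c_qg_qY_q^2+2F_q).$$

Apply (3) and (4) to the steps from states with $w_qY_q\le\lambda$, where $y\ge-1/60$. On $\mathcal E$ these are all the steps of $S$. Using (8), we get

$$\ln W\ge\eta\sum_qw_qX_qL_q-24\eta^2\lambda\Gamma-4\eta^2\sum_qw_q^2X_qF_q-\ln100.\tag{10}$$

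Next fix $S$ and generate $S'$ one transition at a time. At a state with $w_qc_qX_q\le3\lambda$, put $a=\eta w_qX_q\le1/60$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,

$$E[e^{-a(f_\sigma-1)}]\le\exp(-ag_q+2a^2c_qg_q)\le\exp(-0.9\,ag_q).$$

On $\mathcal E$, all other states have $Y_q=0$. So (3) gives

$$\eta\sum_qw_qX_qL_q\ge0.9\,\eta\Gamma-\ln100.\tag{11}$$

Finally, still with $S$ fixed, each $Y_{q,\sigma}-Y_qr_\sigma$ evolves as a martingale. A step of $S'$ from $q$ therefore increases $\sum_qw_q^2X_qF_q$ by at most $d_qc_q^2w_q^2X_q$ in conditional expectation. Stop just before the total of these bounds would exceed $1800M$. The stopped sum is non-negative and has expectation at most $1800M$. By (9), no early stop occurs on $\mathcal E$. Markov's inequality gives

$$4\eta^2\sum_qw_q^2X_qF_q\le4\eta^2\cdot180000M<1.\tag{12}$$

Combine (10), (11) and (12), noting that $24\eta\lambda=0.4$. □

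**Theorem 13** *If $h(D_A,D_B)\ge\epsilon^2/8$, then Algorithm 1 rejects with probability at least $0.94$.*

**Proof:** First suppose that $B$ uses no deleted transition, and only that $h(D_A,D_B)\ge\epsilon^2/16$. Theorem 10 gives $m\kappa\ge10^5\sqrt M$. By Propositions 11 and 12, with probability at least $0.94$ either an earlier step rejects, or $\eta\Gamma\ge30$ and $\ln W\ge14-2\ln100>\ln100$.

In general, let $z$ be the probability that $B$ uses a deleted transition. If $z\ge\epsilon^2/16$, then (T1) rejects with probability at least $0.99$.

Otherwise, condition on (T1) being passed. The strings are then independent draws from $D_B$ conditioned to avoid deleted transitions. This distribution is generated by a PDFA $B'$ on the reduced graph. Its probabilities are $r(q,\sigma)a(\tau(q,\sigma))/a(q)$, where $a(q)$ is the probability of avoiding deleted transitions from $q$. (States with $a(q)=0$ are never reached, and may be given the probabilities of $A$.) We have

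$$1-h(D_A,D_{B'})=\frac{1-h(D_A,D_B)}{\sqrt{1-z}}\le1-\frac{\epsilon^2}{16},$$

so the first case applies. □

## 5 Testing from a Single Trajectory

Let $P=(p_{ij})$ be a known transition matrix on $n$ states. We observe one trajectory $x_0,\ldots,x_\ell$ of an unknown chain $R=(r_{ij})$, from an arbitrary initial state. Let $U$ be the matrix with entries $\sqrt{p_{ij}r_{ij}}$. Following [6], the distance $\mathrm{Dist}(P,R)$ is one minus the spectral radius of $U$. We must distinguish $R=P$ from $\mathrm{Dist}(P,R)\ge\epsilon$, where $0<\epsilon\le1$.

The test is shown in Figure 2. Earlier departures from a state now play the part of $S'$.

> **Algorithm 2** (parameters $\ell$ and $b$)
>
> Let $\eta=1/(100n)$ and $W=1$. Group the successive departures from each state into blocks of sizes $b,2b,4b,\ldots$
>
> For each step $i\to j$ of the trajectory:
>
> - reject if $p_{ij}<1/(100n\ell)$;
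> - if a block of $i$ was completed before this step, let $\hat r$ be the empirical distribution of the latest such block, and multiply $W$ by $1-\eta+\eta\hat r_j/p_{ij}$.
>
> At the end, reject if $W\ge100$, and otherwise accept.

Fig. 2. Testing from one trajectory

If $R=P$, the algorithm rejects with probability at most $0.02$. This follows from a union bound for the rare transitions, and Markov's inequality for the likelihood ratio $W$.

Let $h_i$ be the squared Hellinger distance between the $i$-th rows of $P$ and $R$. Let $g_i$ be their gain with cap 3, so that $2h_i\le g_i\le2$. Let $n_i$ be the number of departures from $i$, and put

$$I=\sum_i\max(n_i-b,0)\,g_i,\qquad J=n\Big(1+\log_2\big(1+\tfrac{\ell}{nb}\big)\Big).$$

State $i$ starts at most $1+\log_2(1+n_i/b)$ blocks. By concavity, at most $J$ blocks are started in total.

**Proposition 14** *The probability that $I\ge7000J$ and Algorithm 2 accepts is at most $0.02$.*

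**Proof:** Generate the trajectory by giving each state $i$ an infinite list of independent draws from row $i$ of $R$, to be read in order. For a block of size $k$ in this list, with empirical distribution $\hat r$, put

$$a=\sum_j\hat r_j(f_j-1),\qquad F=\sum_jr_{ij}(\hat r_j-r_{ij})^2/\bar p_j^2,\qquad Z=\max(\tfrac12g_i-a,0)+4\eta F .$$

By Proposition 4, $a$ has mean $g_i$ and variance at most $6g_i/k$. The first term of $Z$ is at most $(a-g_i)^2/(2g_i)$, and it vanishes if $g_i=0$. Also $E[F]\le9n/k$. Thus $E[Z]\le4/k$.

When this block is used, the factor of $W$ is at least $1+y_j$, where $y_j=\eta(\hat r_j/\bar p_j-1)$. Given the past, $E[y]=\eta a$ and $E[y^2]\le\eta^2(12g_i+2F)$. By (4),

$$E[(1+y)^{-1}]\le\exp\big(-\eta(\tfrac14g_i-Z)\big).$$

A block of size $k$ is used for at most $2k$ steps. Whether a block is started does not depend on its own contents. So the sum of $2kZ$ over started blocks has expectation at most $8J$, and is at most $800J$ with probability at least $0.99$.

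Now apply (3). With probability at least $0.98$, either a rare transition causes rejection, or

$$\ln W\ge\eta(I/4-800J)-\ln100.$$

Since $J\ge n$, the right-hand side exceeds $\ln100$ when $I\ge7000J$. □

It remains to show that $I$ is large. In the next two results, $C$ is a sufficiently large absolute integer constant, and $\mathrm{Dist}(P,R)\ge\epsilon$.

**Proposition 15** *Let $P$ and $R$ be symmetric, $b=\lceil1/\epsilon\rceil$ and $\ell=2Cnb$. Then $I\ge7000J$ with probability at least $0.98$.*

**Proof:** For a non-negative unit vector $u$, put

$$H_1=\sum_ih_iu_i^2,\qquad H_2=\tfrac12\sum_{i,j}r_{ij}(u_i-u_j)^2=1-u^\top Ru .$$

We have $U_{ij}\le2r_{ij}+\frac14(\sqrt{p_{ij}}-\sqrt{r_{ij}})^2$ and $(u_i-u_j)^2\le u_i^2+u_j^2$. By symmetry,

$$\epsilon\le1-u^\top Uu=H_1+\tfrac12\sum_{i,j}U_{ij}(u_i-u_j)^2\le2(H_1+H_2).$$

Let $V$ be the diagonal matrix with entries $e^{-h_i/2}$. Choose $u$ so that $V^{-1}u$ is a Perron vector of the symmetric non-negative matrix $VRV$. Then

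$$\|VRV\|=\frac{u^\top Ru}{\sum_ie^{h_i}u_i^2}\le\frac{1-H_2}{1+H_1}\le\frac1{1+H_1+H_2}\le\frac1{1+\epsilon/2}.$$

With $\ell'=\ell/2$, it follows that

$$E\Big[\exp\Big(-\sum_{t<\ell'}h_{x_t}\Big)\Big]=\big(V(VRV)^{\ell'-1}V\mathbf 1\big)_{x_0}\le\sqrt n\,(1+\epsilon/2)^{1-\ell'} .$$

Since $\ln(1+\epsilon/2)\ge0.4\epsilon$ and $g_i\ge2h_i$, Markov's inequality gives $\sum_{t<\ell'}g_{x_t}\ge Cn/2$ with probability at least $0.99$.

Give time $t$ the weight $g_{x_t}$. Call $t<\ell'$ *early* if the times before it have total weight less than $Cn/2$. The early times always have total weight at most $Cn/2+2$. With probability at least $0.99$ they have total weight at least $Cn/2$.

Call $t<\ell$ *lost* if state $x_t$ recurs fewer than $b$ times among $x_{t+1},\ldots,x_{\ell-1}$. Then $I$ is the total weight of the times that are not lost. In a symmetric chain, the mean return time to a state is the size of its communicating class, which is at most $n$. So, given the trajectory up to an early time, that time is lost with probability at most $nb/\ell'=1/C$.

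The lost early times therefore have expected weight at most $n$, and weight at most $100n$ with probability at least $0.99$. Hence $I\ge(C/2-100)n$ with probability at least $0.98$. This suffices, because $J=n(1+\log_2(1+2C))$. □

**Proposition 16** *Let $P$ and $R$ be arbitrary, $b=1$ and $\ell=\lceil C(n/\epsilon)\ln^2(2n/\epsilon)\rceil$. With probability at least $0.98$, either a rare transition causes rejection, or $I\ge7000J$.*

**Proof:** Let $z=1+\epsilon/2$. The eigenvalues of $\mathrm{Id}-zU$ have modulus at least $\epsilon/2$, and its rows have $L_1$ norm at most 3. Cramer's rule gives

$$z^\ell(U^\ell\mathbf 1)_{x_0}\le\big((\mathrm{Id}-zU)^{-1}\mathbf 1\big)_{x_0}\le n3^{n-1}(2/\epsilon)^n\le(12/\epsilon)^n .$$

Let $\Lambda$ be the log-likelihood ratio of the trajectory for $R$ against $P$. If $\Lambda\le\epsilon\ell/4$, then its probability under $R$ is at most $e^{\epsilon\ell/8}$ times its weight under $U$. Hence

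$$\Pr(\Lambda\le\epsilon\ell/4)\le e^{\epsilon\ell/8}z^{-\ell}(12/\epsilon)^n\le0.01 .$$

Put $\alpha=1/\ln(100n\ell)$ and $Z_{ij}=\min((r_{ij}/p_{ij})^\alpha,e)$. Then

$$\sum_jr_{ij}Z_{ij}-1=\sum_j\big(r_{ij}(Z_{ij}-1)-\alpha(r_{ij}-p_{ij})\big)\le2g_i .$$

To see this, compare each term with (2). Use $x^\alpha-1\le\alpha(x-1)$ in the first case, and $Z_{ij}-1\le2$ in the second.

If no rare transition occurs, then $\sum_t\ln Z_{x_tx_{t+1}}=\alpha\Lambda$. So by (3), with probability at least $0.98$ either a rare transition occurs, or $2\sum_tg_{x_t}\ge\alpha\epsilon\ell/4-\ln100$. In the latter case,

$$I\ge\alpha\epsilon\ell/8-3-2n=\Omega\big((C/\ln C)\,n\ln(2n/\epsilon)\big).$$

On the other hand, $J=O((\ln C)\,n\ln(2n/\epsilon))$. □

Propositions 14–16 give the following result. The error probability can be reduced to any constant by a majority vote over consecutive stretches of the trajectory, since the bounds hold from every initial state.

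**Theorem 17** *Algorithm 2 distinguishes $R=P$ from $\mathrm{Dist}(P,R)\ge\epsilon$ with probability at least $0.96$. It uses $O(n/\epsilon)$ steps for symmetric chains, and $O((n/\epsilon)\log^2(2n/\epsilon))$ steps for arbitrary chains.*

The first bound matches the $\Omega(n/\epsilon)$ lower bound of [6] for symmetric chains. The second matches it up to logarithmic factors.

## 6 Discussion and Conclusions

We can now state the main result.

**Theorem 18** *Let $A$ be any PDFA with $M$ transitions, and let $0<\epsilon,\delta\le\frac12$. Given $O(\sqrt M\,\epsilon^{-2}\log(1/\delta))$ strings from a PDFA $B$ on the same graph, one can distinguish $D_B=D_A$ from $L_1(D_A,D_B)\ge\epsilon$ with probability at least $1-\delta$. The test makes one pass over the data, together with polynomially many arithmetic operations and evaluations of logarithms.*

*Conversely, for every $n$ and $|\Sigma|\ge2$, there is a PDFA with $n$ states and $M=n|\Sigma|$ transitions for which every identity test needs $\Omega(\sqrt M/\epsilon^2)$ strings.*

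**Proof:** For the upper bound, use Proposition 6 and Theorem 13, and take the majority of $O(\log(1/\delta))$ runs. Apart from counting transitions, Algorithm 1 only solves the linear system (1) and evaluates sums with at most $M$ terms.

For the lower bound, take a tree with $n$ internal nodes, each having $|\Sigma|$ children, and identify its leaves with $q_f$. It has more than $M/2$ leaves, and every distribution on them is generated by a PDFA on this graph. Testing uniformity on $K$ points at distance $\epsilon$ requires $\Omega(\sqrt K/\epsilon^2)$ observations [13]. □

For example, a time-inhomogeneous Markov chain of order $k$ on strings of length $\ell$ can be tested with $O(\sqrt{\ell|\Sigma|^{k+1}}/\epsilon^2)$ strings, with no balance condition. By Theorem 13, the bounds also hold when the separation is only in Hellinger distance.

In the appendix we show that a sublinear bound is impossible when the graph of $B$ is unrestricted. We also show that the square-root bound does not follow from the number of parameters alone. Our proof uses the Markov property throughout, most notably in Proposition 9. It remains open whether the bound holds for all Bayesian networks with a known graph, and how many strings are needed to compare two PDFAs that are both unknown.

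## 7 Appendix

We first show that the graph of $B$ cannot be left unrestricted. The proof uses the encoding of parity functions by PDFAs, due to Kearns et al. [10].

**Theorem 19** *Distinguishing the uniform distribution on $\{0,1\}^k$ from all PDFAs that have at most $2k$ states and lie at variation distance 1 from it requires more than $k-2$ strings.*

**Proof:** For non-zero $a\in\mathbf F_2^k$, the uniform distribution on $\{x:a\cdot x=0\}$ is at variation distance 1 from uniform. It is generated by a PDFA that records the position and the parity so far. Choose $a$ at random.

A uniform sample of $m$ strings is linearly independent with probability at least $1-2^{m-k}$. On such a sample, the likelihood ratio averaged over $a$ is $(2^k-2^m)/(2^k-1)\ge1-2^{m-k}$. So the acceptance probabilities of any test in the two cases differ by at most $2^{m-k+1}$. This is at most $\frac12$ for $m\le k-2$. □

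The log-probability of a string is linear in its $M$ transition counts. The PDFAs on a given graph therefore lie in the closure of an exponential family of dimension at most $M$. The next result shows that this fact alone does not imply Theorem 18. It adapts the tensor-power construction used to bound the sign rank of Hadamard matrices.

**Theorem 20** *For infinitely many $d$, there is an exponential family of dimension at most $d$, containing the uniform distribution on its domain, within which testing uniformity at variation distance $\frac12$ requires $\Omega(d^{0.505})$ observations.*

**Proof:** For $x,y\in\mathbf F_2^4$, put $H(y,x)=(-1)^{x\cdot y}$, $u(x)=(-1)^{x_1x_2+x_3x_4}$ and $u'(x)=(-1)^{x_1}$. For each $y$, the sums over $x$ of $Hu$ and $Huu'$ are $\pm4$, and the sum of $u'$ is zero. Hence the pair $(H(y,x)u(x),u'(x))$ takes all four sign patterns as $x$ varies.

Let $E(y,x)$ be the reciprocal of the number of points that have the same pattern as $x$ in row $y$. Let $F$ be the entrywise product of $E$ and $H$. Then $Eu'=0$ and $Fu=0$, so both matrices have rank at most 15.

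Take $k$-th tensor powers $E_k,F_k,H_k$, and put $K=16^k$. The domain is $\{1,\ldots,K\}\times\mathbf F_2^{4k}$. The family consists of the densities proportional to $e^{\phi}$, where each $\phi(i,\cdot)$ lies in the span of the rows of $E_k$ and $F_k$. Its dimension is at most $d=2\cdot240^k$.

Choose rows $y_i$ and signs $s_i$ independently and uniformly, and put

$$\phi(i,x)=s_iF_k(y_i,x)-E_k(y_i,x).$$

This function is zero where $s_iH_k(y_i,x)=1$, and negative elsewhere. As $t\to\infty$, the density proportional to $e^{t\phi}$ tends to $1+s_iH_k(y_i,x)$, relative to the uniform distribution. This limit is at variation distance 1 from uniform, and by continuity it is enough to prove the bound for these limits.

For $m\le K/4$ observations, the averaged likelihood ratio has second moment

$$\mathbb E\Big[\Big(1+\frac1K\sum_is_is'_i\mathbf 1[y_i=y'_i]\Big)^m\Big]\le\Big(1+\frac{\cosh(m/K)-1}K\Big)^K\le e^{1/16},$$

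where primes denote an independent copy. The acceptance probabilities of any test therefore differ by at most $\frac12\sqrt{e^{1/16}-1}<0.2$. So more than $K/4$ observations are needed, and $K\ge(d/2)^{0.505}$. □
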